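# Discovering Deterministic Regular Expressions with Interleaving: Definability Is Decidable, Separability Is Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Most XML content models are deterministic, and many of them use interleaving. In this paper, we study the discovery of (weakly) deterministic regular expressions with unrestricted interleaving from finite automata. We prove that it is decidable whether a regular language has such an expression, with or without counting, and we construct one when it exists. For a deterministic automaton with $n$ states and $\sigma$ letters, the algorithm uses space $2^{O(\sigma^2\log^2(n+2))}$. Without counting it runs in polynomial time for every fixed alphabet. Allowing the expression to generalize makes the problem unsolvable: it is undecidable whether some deterministic expression with interleaving accepts all strings of one regular set and none of another. This holds even for a fixed positive set over 20 letters. The same question is decidable for deterministic expressions with neither interleaving nor counting.

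## 1 Introduction

The children of an XML element often record several independent activities. For example, consider a help desk with two clerks, each of whom repeatedly opens a case and closes it. If the first clerk writes $a,b$ and the second writes $c,d$, the valid logs are $(ab)^*\&(cd)^*$. This expression is *deterministic*: when a log is read from left to right, each symbol can match only one position. DTDs and XML Schema require this property. Relax NG does not, yet in a large corpus more than 98% of its expressions are deterministic and about 25% use interleaving [11].

Interleaving is more than an abbreviation here. The help desk language fails the test of Brüggemann-Klein and Wood [4], so no ordinary deterministic expression defines it. Thus we need to know which content models become deterministic once interleaving is available, and how to find their expressions.

Previous research on schema inference has concentrated on restricted classes, since regular languages cannot be identified in the limit from positive examples [9]. Bex et al. [3] and Freydenberger and Kötzing [7] learned expressions in which each symbol occurs once. Peng and Chen [15] proposed SIREs, which are interleavings of chains without repeated symbols, and asked for algorithms for more expressive schemas. In all these classes determinism is automatic. When symbols may repeat, the first question is *definability*: does a given language have a deterministic expression at all? For ordinary expressions this is decidable in polynomial time from a deterministic finite automaton (DFA) [4], and PSPACE-complete from a nondeterministic one (NFA) [6, 12]. Counting increases the power of deterministic expressions [8], and Latte and Niewerth [10] showed that definability with counting is in EXPSPACE for DFAs.

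However, these results do not cover interleaving. Peng, Chen and Mou [16] test whether a given *expression* with interleaving is deterministic. To our knowledge, no decision procedure was known for *languages*. The difficulty is that a string may be divided among the iterations of an interleaving in many ways, so subexpressions need not be visible in the automaton.

When there is no exact expression, one looks for a generalization that is not too permissive. Minimal deterministic generalizations need not exist, already for ordinary expressions [2]. It is therefore natural to specify which strings must be accepted and which must be rejected. We call this problem *separability*.

Our proofs share some techniques with earlier work. Inductive tests of determinism by first and followlast sets appear in [4, 5, 16]. Bounding expressions with counters in terms of the automaton is the approach of [10]. Our undecidability proof ends with a two-colouring of machine configurations padded by $c^jd^j$, a device of Barceló, Figueira and Morvan [1]. In their problem the colouring is prescribed, whereas we must extract it from an arbitrary deterministic expression.

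The main contributions are the following.

- We prove that definability by deterministic expressions with interleaving is decidable, with or without counting. Without counting, it takes polynomial time for DFAs over any fixed alphabet (Theorem 1).
- Our space bound is quasi-polynomial in the number of DFA states for a fixed alphabet, and exponential for NFAs over arbitrary alphabets. It also holds for counting alone, where the bound of [10] and the subset construction give doubly exponential space for NFAs.
- We prove that separability of regular languages by deterministic expressions with interleaving is undecidable, with or without counting (Theorem 2). For ordinary deterministic expressions it is decidable (Proposition 4).

Section 2 gives the definitions. Section 3 studies the structure of deterministic expressions. Section 4 presents the algorithm and the undecidability proof. Section 5 concludes.

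## 2 Preliminaries

Let $\Sigma$ be an alphabet of $\sigma$ letters. For languages $K,K'$, the set $K\&K'$ contains all interleavings of a string of $K$ with a string of $K'$. Expressions are given by

$$E::=a\quad\text{or}\quad E\mid E\quad\text{or}\quad EE\quad\text{or}\quad E\&E\quad\text{or}\quad E^{[m,k]},$$

where $a\in\Sigma$, $0\le m\le k\le\infty$, $m<\infty$ and $k\ge1$. The *counter* $E^{[m,k]}$ denotes $\bigcup_{m\le j\le k}L(E)^j$. It is a *loop* if $k\ge2$. The operators $?,+,*$ are the counters $[0,1]$, $[1,\infty]$, $[0,\infty]$.

We allow $\emptyset$ and $\varepsilon$ only as whole expressions, and ignore these two trivial cases. This loses nothing, since the usual elimination of the constants preserves determinism. Hence every *node* (occurrence of a subexpression) has a nonempty string.

Let $\mathrm{Pref}(K)$ be the set of prefixes of strings of $K$. A *residual* of $K$ is a set $u^{-1}K=\{v:uv\in K\}$. We call $K$ *nullable* if $\varepsilon\in K$, and write $\mathrm{alph}(K)$ for the letters occurring in $K$. Put

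$$\mathrm{first}(K)=\{a\in\Sigma:a\in\mathrm{Pref}(K)\},\qquad \mathrm{fl}(K)=\{a\in\Sigma: ua\in\mathrm{Pref}(K)\text{ for some }u\in K\setminus\{\varepsilon\}\},$$

and $\mathrm{open}(K)=\mathrm{first}(K)\cup\mathrm{fl}(K)$. We apply these notations to expressions through their languages.

The *marking* $\bar E$ replaces each occurrence of a letter by a distinct *position*. Marked strings carry a bar, and dropping the bar restores the letters. We write $\mathrm{First}(E)$, $\mathrm{FL}(E)$ and $\mathrm{Open}(E)$ for the sets first, fl and open of $\bar E$.

**Definition 1.** Positions $x,y$ *compete* in $E$ if $\bar wx,\bar wy\in\mathrm{Pref}(\bar E)$ for some $\bar w$. The expression $E$ is *deterministic* if distinct competing positions always carry different letters.

This is also called weak determinism or one-unambiguity. It implies that each string of $\mathrm{Pref}(E)$ has exactly one marking in $\mathrm{Pref}(\bar E)$. In particular, $\mathrm{fl}(E)$ is then the set of letters of $\mathrm{FL}(E)$.

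We write DRE(&,#) for the class of all deterministic expressions. DRE(&) allows only the counters $?,+,*$. DRE(#) forbids interleaving, and DRE has both restrictions.

A *parse* of $\bar w\in L(\bar E)$ is a derivation tree, whose vertices are *instances* of nodes. An instance of a union has one child, and an instance of a concatenation or interleaving has two. An instance of $G^{[m,k]}$ has between $m$ and $k$ children, its *iterations*. An instance *owns* the letters below it, and these form its *yield*. The only constraint on the order of letters is that the children of a concatenation or counter instance come in succession.

A *partner* of a node $F$ is the other operand of an interleaving above $F$. We use three facts about parses.

- **(F1)** We may delete the nonempty yield of an instance of $F$ and insert any string of $L(\bar F)$, as a factor, at the place of its first letter. The result has a parse in which this factor is the yield of an instance of $F$.
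- **(F2)** A letter lying between two letters of an instance of $F$, but not owned by it, belongs to a partner of $F$. Distinct instances of the same node come one after the other.
- **(F3)** For each node $F$ there are $\bar x,\bar y$, with no position of $F$ in $\bar x$, such that for every $\bar u\in L(\bar F)$ the string $\bar x\bar u\bar y$ has a parse in which $\bar u$ is the yield of an instance of $F$.

The first two hold because a letter outside an instance is constrained in the same way relative to all letters inside it, and because two instances of one node branch at a counter. For (F3), descend to $F$ through the first iteration of each counter. By (F3), every node of a deterministic expression is deterministic.

## 3 Determinism

This section shows that a deterministic expression can be cut into small pieces, at nodes whose languages can be read off any DFA for the whole expression.

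### 3.1 Types

An operand $F$ of $E$ is *exposed* unless $E$ is a concatenation whose other operand is not nullable. If $F$ is exposed, then $\mathrm{First}(F)\subseteq\mathrm{First}(E)$ and $\mathrm{FL}(F)\subseteq\mathrm{FL}(E)$.

Call two positions *good for $E$* if they compete in $E$, or if one is in $\mathrm{First}(E)$ and the other in $\mathrm{Open}(E)$. A pair that is good for an exposed operand is good for $E$.

**Lemma 1.** *Let $E$ be any expression, let $\bar w\in\mathrm{Pref}(\bar E^+)$, and let $X$ be the set of positions that can follow $\bar w$ in $\bar E^+$. Any two positions of $X$ are good for $E$. If $\bar w\in L(\bar E^+)$, then $X\subseteq\mathrm{Open}(E)$.*

*Proof.* We use induction on $E$. The claim is clear if $\bar w=\varepsilon$ or $E$ is a letter. For $E=F^{[m,k]}$, the nonempty strings of $\bar E^+$ belong to $\bar F^+$, and $F$ is exposed. For $E=F\&G$, apply the hypothesis to the projections on $F$ and on $G$, and note that every position of $F$ competes in $E$ with every position of $G$.

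Let $E$ be a union or concatenation. Let $F$ be the operand containing the last letter of $\bar w$, and let $G$ be the other one. Let $\bar v$ be the longest suffix of $\bar w$ over the positions of $F$. In every parse of an extension of $\bar w$, an instance of $F$ starts where $\bar v$ starts.

Suppose $F$ is exposed. The positions of $F$ in $X$ can follow $\bar v$ in $\bar F^+$, so they are pairwise good. If $\bar w\in L(\bar E^+)$, or if $X$ contains a position of $G$, then $\bar v\in L(\bar F^+)$ and
$$X\subseteq\mathrm{Open}(F)\cup\mathrm{First}(G).$$
For $E=F\mid G$ and $E=GF$ we have $\mathrm{First}(G)\subseteq\mathrm{First}(E)$, which gives both claims. For $E=FG$ we have $\mathrm{First}(G)\subseteq\mathrm{FL}(E)$, and each position of $\mathrm{First}(G)$ competes with each position of $\mathrm{FL}(F)\cup\mathrm{First}(G)$. Both claims follow again.

Suppose $F$ is not exposed. Then $G$ is not nullable, and $\bar v$ lies in a single instance of $F$. If $E=FG$, all of $X$ can follow $\bar v$ in $\bar E$, and $\bar w\notin L(\bar E^+)$. If $E=GF$, the positions of $F$ in $X$ can follow $\bar v$ in $\bar F$, so they compete. If $X$ has other positions, or $\bar w\in L(\bar E^+)$, then $\bar v\in L(\bar F)$. In that case the positions of $F$ in $X$ lie in $\mathrm{FL}(F)\subseteq\mathrm{FL}(E)$, and the others lie in $\mathrm{First}(G)=\mathrm{First}(E)$. ∎

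**Definition 2.** An expression $E$ is *iterable* if it is deterministic and no two distinct positions $x\in\mathrm{FL}(E)$, $y\in\mathrm{First}(E)$ carry the same letter. The *type* of a deterministic expression is its language together with one bit saying whether it is iterable.

**Proposition 1.** *Letters are iterable. For deterministic $F$ and $G$, the following table holds. Hence replacing a node of a deterministic expression by an expression of the same type preserves determinism and the type of the whole.*

| $E$ | $E$ is deterministic iff | A deterministic $E$ is iterable iff |
|---|---|---|
| $F\mid G$ | $\mathrm{first}(F)\cap\mathrm{first}(G)=\emptyset$ | $F,G$ are iterable and $\mathrm{fl}(F)\cap\mathrm{first}(G)=\mathrm{fl}(G)\cap\mathrm{first}(F)=\emptyset$ |
| $F\&G$ | $\mathrm{alph}(F)\cap\mathrm{alph}(G)=\emptyset$ | $F,G$ are iterable |
| $FG$ | $\mathrm{fl}(F)\cap\mathrm{first}(G)=\emptyset$ and, if $F$ is nullable, $\mathrm{first}(F)\cap\mathrm{first}(G)=\emptyset$ | $\mathrm{fl}(G)\cap\mathrm{first}(F)=\emptyset$ and, whenever an operand is nullable, the other is iterable and $\mathrm{first}(F)\cap\mathrm{first}(G)=\emptyset$ |
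| $F^{[m,k]}$ | $k=1$ or $F$ is iterable | $F$ is iterable |

*Proof.* For the binary operators, a marked prefix splits uniquely between the operands, and the middle column follows from Definition 1. In a loop over $F$, each position of $\mathrm{FL}(F)$ competes with each position of $\mathrm{First}(F)$, so $F$ must be iterable. This suffices by Lemma 1.

The last column follows from the usual formulas for First and these formulas for FL:

- $\mathrm{FL}(F\mid G)=\mathrm{FL}(F)\cup\mathrm{FL}(G)$.
- $\mathrm{FL}(F)\cup\mathrm{FL}(G)\subseteq\mathrm{FL}(F\&G)\subseteq\mathrm{Open}(F)\cup\mathrm{Open}(G)$.
- $\mathrm{FL}(FG)$ is $\mathrm{FL}(F)\cup\mathrm{Open}(G)$ if $G$ is nullable, and $\mathrm{FL}(G)$ otherwise.
- $\mathrm{FL}(F)\subseteq\mathrm{FL}(F^{[m,k]})\subseteq\mathrm{Open}(F)$, by Lemma 1. ∎

**Lemma 2.** *Let $X$ be an exposed operand of an iterable expression $U$.*

1. *$X$ is iterable and $\mathrm{open}(X)\subseteq\mathrm{open}(U)$. The inclusion is strict if $U$ is binary.*
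2. *If $X$ is replaced by an iterable expression with the same alph, first, open and nullability, then $U$ remains iterable and keeps these four data.*

*Proof.* For a counter, use the table and $\mathrm{Open}(U)=\mathrm{Open}(X)$. Otherwise let $Y$ be the other operand. In each binary row, the conditions imply that $X$ is iterable and $\mathrm{open}(X)\cap\mathrm{first}(Y)=\emptyset$, and they ask nothing more of $\mathrm{fl}(X)$. Moreover,
$$\mathrm{Open}(U)=\mathrm{Open}(X)\cup\mathrm{First}(Y)\cup\mathrm{FL}(Y),$$
except that the last term is omitted when $U=YX$ and $X$ is not nullable. Both statements follow. ∎

### 3.2 Windows

**Definition 3.** A node is *repeatable* if it is the operand of a loop or an exposed operand of a repeatable node. All other nodes, including the root, are *delimited*.

For instance, in $((ab)^{[1,k]}\&c?)^+$ only the root, $a$ and $b$ are delimited. The language does not depend on $k$, so it does not determine the languages of the repeatable nodes. Delimited nodes behave much better.

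**Lemma 3.** *A delimited node $F$ has a set of positions outside $F$, its guards, such that in every parse two letters of $F$ belong to the same instance of $F$ iff no guard lies between them.*

*Proof.* Let $U$ be the lowest concatenation above $F$ whose other operand $Y$ is not nullable. If there is none, then no loop lies above $F$. So $F$ has at most one instance and needs no guards. Otherwise no loop lies between $U$ and $F$, and distinct instances of $F$ lie in distinct instances of $U$. A letter of $Y$ therefore separates them. By (F2), no letter of $Y$ lies between two letters of one instance. Take the positions of $Y$ as guards. ∎

For the rest of this section, fix a deterministic expression $E$ and an $n$-state partial DFA $A$ for $L(E)$ in which every state can reach acceptance. Let $\mathrm{dist}(q)$ be the length of a shortest string accepted from $q$. Put $N=n+2$.

**Definition 4.** Let $q$ be a state, $0\le d<n$, and $\Theta,\Phi,\Lambda\subseteq\Sigma$. Consider the strings $a_1\cdots a_l\in\Theta^+$ that have a run $q,q_1,\dots,q_l$ in $A$ such that

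1. $a_1\in\Phi$,
2. $a_{i+1}\in\Lambda$ whenever $1\le i<l$ and $\mathrm{dist}(q_i)=d$, and
3. $\mathrm{dist}(q_l)=d$.

This set, with or without $\varepsilon$, is a *window* of $A$.

There are at most $2\cdot8^\sigma n^2$ windows. Each has a complete DFA with $N$ states, namely those of $A$, a new initial state and a sink.

**Proposition 2.** *The language of every delimited node $F$ of $E$ is a window of $A$.*

*Proof.* Take $\bar x$ from (F3), and let $q$ be the state reached on $x$. Let $d$ be the least length of a string $\bar y$ such that some $\bar x\bar f\bar y$ has a parse in which $\bar f\ne\varepsilon$ is the yield of an instance of $F$. By (F1), the same $\bar y$ works for all $\bar f\in L(\bar F)$.

Let $\bar u\in\mathrm{Pref}(\bar F)$ be nonempty, and let $r$ be the length of its shortest completion in $\bar F$. We claim that
$$\mathrm{dist}(q\cdot u)=d+r.\tag{1}$$
The inequality $\le$ is clear. Conversely, let $xuz\in L(E)$. By determinism its marking begins with $\bar x\bar u$. By Lemma 3 and the choice of $\bar x$, in any parse some instance of $F$ has a yield beginning with $\bar u$. This instance owns at least $r$ letters of $z$. By (F1) and the choice of $d$, at least $d$ letters of $z$ lie outside it. This proves (1). In particular $d<n$, and $u\in L(F)$ iff $\mathrm{dist}(q\cdot u)=d$.

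Next we claim that $ua\in\mathrm{Pref}(F)$ iff
$$a\in\mathrm{alph}(F),\qquad q\cdot ua\text{ is defined},\qquad\text{and}\qquad u\notin L(F)\ \text{ or }\ a\in\mathrm{fl}(F).\tag{2}$$
Necessity is clear. Assume (2), and parse an accepted extension of $xua$. Its marking begins with $\bar x\bar u\bar a$ for some position $\bar a$. Let $I$ be the instance of $F$ whose yield begins with $\bar u$. If $I$ owns this letter $\bar a$, we are done.

Suppose it does not. The partners of $F$ do not use the letter $a$, so by (F2) the yield of $I$ is exactly $\bar u$. Hence $a\in\mathrm{fl}(F)$. Choose a nonempty $\bar v\in L(\bar F)$ and a position $\bar a'$ with letter $a$ such that $\bar v\bar a'\in\mathrm{Pref}(\bar F)$. By (F1) and (F3), both $\bar x\bar v\bar a$ and $\bar x\bar v\bar a'$ are in $\mathrm{Pref}(\bar E)$. So $\bar a=\bar a'$ is a position of $F$. It directly follows $I$ without belonging to $I$, which contradicts Lemma 3.

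By induction on length, (1) and (2) show that $L(F)$ is a window with parameters $q,d$, $\Theta=\mathrm{alph}(F)$, $\Phi=\mathrm{first}(F)$ and $\Lambda=\mathrm{fl}(F)$. ∎

### 3.3 Blocks

The *block* of a delimited node $R$ consists of $R$ and the repeatable nodes whose nearest delimited ancestor is $R$. If $R$ is not a loop, its block is $R$ alone. If $R$ is a loop, all other nodes of the block are exposed, so all nodes of the block are iterable by Proposition 1 and Lemma 2.

Let $F$ be in the block of $R$. A *tail* of $F$ is a shortest $\bar y$ such that some $\bar f\bar y$ has a parse in $\bar R$ in which the prefix $\bar f\neq\varepsilon$ is the yield of an instance of $F$. Tails exist because the path from $R$ to $F$ uses only exposed operands. By (F1), $L(\bar F)\bar y\subseteq L(\bar R)$, and:

**(T)** If an instance of $F$ owns the first letter of a string of $L(\bar R)$, then at least $|\bar y|$ letters lie outside this instance.

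**Lemma 4.** *A block has at most $\sigma^2$ nodes other than counters. Every node of $E$ has a nonempty string of length at most $N$.*

*Proof.* Let the root $R$ of the block be a loop, since otherwise the first claim is trivial. The lowest nodes of the block have disjoint nonempty First sets, all contained in $\mathrm{First}(R)$. By determinism there are at most $\sigma$ of them. By Lemma 2, each has at most $\sigma-1$ binary nodes above it in the block. This proves the first claim.

Let $F$ be any node, $R$ the root of its block, $\bar f$ a shortest nonempty string of $\bar F$, and $\bar y$ a tail of $F$. By (T) and determinism, the prefix of $f$ of length $i\ge1$ has a shortest completion in $L(R)$ of length $|f|+|y|-i$. These prefixes therefore reach distinct states of the $N$-state DFA for $L(R)$. ∎

It remains to bound the upper limits of counters. Pumping does not apply directly, because deleting iterations also deletes letters of the partners. We call an expression $Y$ *free* if $L(\bar Y)$ is closed under subsequences. A free partner tolerates the deletion. A partner that is not free can be used to isolate a single instance.

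**Lemma 5.** *If $Y$ is nullable and not free, then some $\bar v\in L(\bar Y)$ of length at least 2 is not a concatenation of two or more nonempty strings of $L(\bar Y)$.*

*Proof.* Suppose every position of an expression $X$ is by itself a string of $\bar X$. We show by induction that $L(\bar X)\cup\{\varepsilon\}$ is closed under subsequences. The assumption passes to the operands. Letters and unions are immediate. In a concatenation or interleaving, both operands must be nullable. In $G^{[m,k]}$, either $m\le1$ or $G$ is nullable, so the set consists of all concatenations of at most $k$ strings of $\bar G$. Closure follows in each case.

Hence some position of $Y$ is not a string of $\bar Y$. A shortest string of $L(\bar Y)$ containing that position has the required property. ∎

**Lemma 6.** *Let $F=G^{[m,k]}$ be a node of $E$ with $m+N\le k<\infty$. Replacing $k$ by $\infty$ does not change $L(\bar E)$.*

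*Proof.* Primes denote nodes after the replacement, which can only enlarge marked languages. Let $R$ be the root of the block of $F$. It is a loop, possibly $F$ itself. The node $F'$ is iterable and has the same alph, first, open and nullability as $F$. Applying Lemma 2 along the path to $R$ shows that $R'$ is deterministic.

Walk up from $F$ to $R$, and stop at the first interleaving $S$ whose other operand $Y$ is not free. Let $H$ be the operand of $S$ containing $F$. If there is no such $S$, put $H=R$. All partners of $F$ inside $H$ are free. It suffices to prove $L(\bar H')=L(\bar H)$.

*Claim. There is a complete $N$-state DFA $D$ such that, for every nonempty $\bar u\in L(\bar H')$, $D$ accepts $u$ iff $\bar u\in L(\bar H)$.*

Since $R'$ is deterministic, a string $\bar w\in L(\bar R')$ is in $L(\bar R)$ iff $w\in L(R)$. If $H=R$, we can thus take the DFA of the window $L(R)$.

Otherwise let $\bar y$ be a tail of $S$. If $Y$ is not nullable, let $\bar v_1=\varepsilon$ and let $\bar v_2$ be a shortest string of $\bar Y$. If $Y$ is nullable, split the string of Lemma 5 into nonempty parts $\bar v_1\bar v_2$. In the latter case $\bar y$ has no position of $Y$, since instances of $Y$ in it could be erased.

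For nonempty $\bar u\in L(\bar H')$, put $\bar w=\bar v_1\bar u\bar v_2\bar y$. Then $\bar w\in L(\bar R')$, and $\bar w\in L(\bar R)$ if $\bar u\in L(\bar H)$.

Conversely, take a parse of $\bar w$ in $\bar R$. If $Y$ is not nullable, the first instance of $S$ owns at least $|\bar v_2|$ letters of $Y$. If $Y$ is nullable, the letters of $Y$ in $\bar w$ spell $\bar v_1\bar v_2$, so they form a single instance of $Y$. In both cases, by (F2), one instance of $S$ owns all of $\bar v_1\bar u\bar v_2$. By (T) it owns nothing else, so $\bar u\in L(\bar H)$.

Therefore $\bar u\in L(\bar H)$ iff $v_1uv_2y\in L(R)$. We obtain $D$ by changing the initial and accepting states of the DFA for $L(R)$. This proves the claim.

Now suppose $\bar u$ is a shortest string in $L(\bar H')\setminus L(\bar H)$, and take a parse of it. Drop empty iterations from each instance of $F'$ as long as it has more than $k$ iterations. Some instance is left with more than $k$ iterations, all nonempty. Two of its first $N+1$ iterations start in the same state of $D$.

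Delete the factor of $\bar u$ between these two starting points. This removes at most $N$ whole iterations, so more than $m$ remain. By (F2), every other deleted letter belongs to a partner inside $H$, and these partners are free. The result is thus a shorter nonempty string of $L(\bar H')$. By minimality it is in $L(\bar H)$, so $D$ accepts it. Then $D$ also accepts $u$, which contradicts the claim. ∎

**Proposition 3.** *Let $\mathcal C$ be any of the four classes, and let $E\in\mathcal C$. There is an equivalent expression in $\mathcal C$ whose finite counter limits are below $2N$ and whose blocks have at most $\ell$ nodes. Here $\ell=2\sigma^2$ for* DRE *and* DRE(&), *and $\ell=\sigma^2(2+\log_2N)$ for the classes with counting.*

*Proof.* Apply the following rules as long as possible.

1. If $G$ is nullable and $m>0$, replace $G^{[m,k]}$ by $G^{[0,k]}$.
2. If $m\le1$, replace $(G^{[m,k]})^{[m',k']}$ by $G^{[mm',kk']}$.
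3. If $m+N\le k<\infty$, replace $G^{[m,k]}$ by $G^{[m,\infty]}$.

Each rule preserves the marked language, the third by Lemma 6. So each preserves determinism, and none leaves $\mathcal C$. The process stops, because rule 2 removes a node, while the other rules keep the nodes and remove a positive lower limit or a finite upper limit.

In the result, a counter with $m\ge1$ has a non-nullable operand and multiplies its minimum length by $m$. Lemma 4 gives $m\le N$, and so every finite $k$ is below $2N$. In a chain of directly nested counters, all but the outermost have $m\ge2$. The chain therefore has at most $1+\log_2N$ nodes, and only one node if counting is not allowed. Lemma 4 now bounds the size of a block. ∎

## 4 Discovering Deterministic Expressions

In this section, we first give an algorithm that finds an exact deterministic expression whenever there is one. Then we show that no algorithm can decide the existence of an approximate one.

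### 4.1 Exact Identification

A *template* for $\mathcal C$ is an expression built from letters, holes $\square_1,\dots,\square_r$ and the operators of $\mathcal C$. Each hole occurs once, there are at most $\ell$ other nodes, and all finite limits are below $2N$. Thus $0\le r\le\ell+1$.

Fill the holes of a template $Z$ with deterministic expressions of types $t_1,\dots,t_r$. By Proposition 1, the types determine whether the result is deterministic and, if so, its type. They also determine which holes are delimited. So we may write $Z[t_1,\dots,t_r]$.

**Algorithm 1.** *detMiner*$(A,\mathcal C)$

**Input:** a DFA $A$, with useless states removed, and one of the four classes $\mathcal C$
**Output:** an expression in $\mathcal C$ for $L(A)$, or "none"

1. Compute the windows of $A$, and set $T:=\emptyset$.
2. For each template $Z$ and all $t_1,\dots,t_r\in T$, test whether $Z[t_1,\dots,t_r]$ has only delimited holes, is deterministic, and denotes a window. If so, and if its type is new, add the type to $T$ and record $(Z,t_1,\dots,t_r)$.
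3. Repeat step 2 until $T$ does not change.
4. If a type in $T$ has language $L(A)$, return its recorded expression. Otherwise return "none".

The records form an acyclic graph, so the output is an expression with shared subexpressions.

**Theorem 1.** *Let $\mathcal C$ be* DRE(&), DRE(#) *or* DRE(&,#). *Given a DFA with $n$ states over $\sigma$ letters, Algorithm 1 decides whether its language is definable in $\mathcal C$. If so, it returns a defining expression with shared subexpressions. It uses space $2^{O(\sigma^2\log^2(n+2))}$. For* DRE(&) *and every fixed $\sigma$, it runs in time polynomial in $n$.*

*Proof.* By Proposition 1, each type in $T$ is the type of its recorded expression, which belongs to $\mathcal C$. Conversely, suppose $L(A)$ is definable, and take an expression as in Proposition 3. Each delimited node is obtained from a template, namely its block, by filling the holes with smaller delimited nodes. Its language is a window by Proposition 2. By induction the types of all delimited nodes enter $T$, including that of the root.

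We turn to the complexity. There are at most $4\cdot8^\sigma n^2$ types to store, and at most one more round than that. Start from the DFAs of the holes, use products for interleavings, and unfold the counters. This gives an NFA with $N^{O(\ell)}$ states for each node of $Z[t_1,\dots,t_r]$.

Nullability, alph, first and fl are computable in time polynomial in the size of an NFA; for fl, use the product of the NFA with itself. So the table of Proposition 1 can be evaluated bottom-up. Equality with a window can be tested in space polynomial in the size of the NFA. The total space is $2^{O(\sigma^2\log^2N)}$.

Now let $\mathcal C$ be DRE(&) and fix $\sigma$. There are constantly many templates and polynomially many tuples of types. Only the equality test needs attention, and we perform it after the other two tests have succeeded.

A state of the NFA consists of a bounded amount of control information and one DFA state for each hole currently being read. Remove useless states, so that every run extends to a parse. By determinism, the input prefix $w$ determines which of its letters belong to hole $i$. By Lemma 3, it also determines how they are grouped into instances. Hence, in every run on $w$, the DFA of hole $i$ is inactive, or in its initial state, or in the state $p_i(w)$ reached on the last group.

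The set of NFA states reached on $w$ is therefore described by $p_1(w),\dots,p_r(w)$ and a bounded number of bits. The subset construction produces $O(N^r)$ states, and equality is tested in polynomial time. ∎

**Corollary 1.** *For an NFA or an ordinary regular expression as input, definability in each of these three classes is in EXPSPACE.*

*Proof.* An input of size $s$ has $\sigma\le s$ and a DFA with $2^{O(s)}$ states. Theorem 1 gives space $2^{O(s^4)}$. ∎

To illustrate the algorithm, consider the four-state DFA of the help desk language, with initial state $q_0$. The window with $q=q_0$, $d=1$, $\Theta=\Phi=\{a\}$ and $\Lambda=\emptyset$ is $\{a\}$, and the other letters are similar. Their types come from templates without holes. The window with $q=q_0$, $d=0$, $\Theta=\{a,b\}$ and $\Phi=\Lambda=\{a\}$, together with $\varepsilon$, is $(ab)^*$. It is found by the template $(\square_1\square_2)^*$, and so is $(cd)^*$. Finally, $\square_1\&\square_2$ gives the whole language.

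### 4.2 Approximate Identification

An expression $E$ *separates* $S^+$ from $S^-$ if $S^+\subseteq L(E)$ and $L(E)\cap S^-=\emptyset$. Definability is the case where $S^-$ is the complement of $S^+$. For ordinary expressions the general case is easy.

**Proposition 4.** *It is decidable whether two given regular languages are separated by an expression in* DRE.

*Proof.* Let $h$ be a morphism onto a finite monoid that recognizes both languages. The *profile* of $E$ consists of its iterability bit and the set of tuples
$$\big(h(u),\ [u=\varepsilon],\ [u\in L(E)],\ \mathrm{first}(u^{-1}L(E))\big),\qquad u\in\mathrm{Pref}(E).$$
A rejected string is either a rejected member of $\mathrm{Pref}(E)$, or has the form $uav$ with $u\in\mathrm{Pref}(E)$ and $a\notin\mathrm{first}(u^{-1}L(E))$. So the profile determines the images under $h$ of $L(E)$ and of its complement. Hence it determines whether $E$ separates. It also determines the data needed in Proposition 1.

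Without interleaving and counting, acceptance of a nonempty marked prefix and its possible next positions depend only on its last position (the Glushkov construction [4]). A nonempty prefix of a compound expression is a sequence of strings of operands followed by a nonempty prefix of an operand. If the expression is deterministic, the last two entries of the tuple are thus determined by the tuple of that last factor and by the first sets and nullability of the operands. The first entry is a product in the monoid.

So the profile of a deterministic expression is computable from those of its operands. There are finitely many profiles, and saturation finds all that occur. ∎

**Theorem 2.** *There is a fixed regular language $S^+$ over 20 letters for which the following is undecidable: given a finite automaton for a language $S^-$ disjoint from $S^+$, does some expression in* DRE(&) *separate $S^+$ from $S^-$? The same holds for* DRE(&,#).

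The main idea is to force every separator to contain an interleaving of two independent expressions. Determinism makes each of them over-permissive in at least one of two ways after every configuration of a machine. This colours the configurations, and the negative examples compare the two colourings.

Let $\Delta=\{f,g,h,c,d\}$ and $\Gamma=\Delta\cup\{z,\diamond,a,b\}$. For $i=1,2$, *side $i$* is the alphabet $\Sigma_i=\{\gamma_i:\gamma\in\Gamma\}\cup\{p_i\}$. Then $\Sigma=\Sigma_1\cup\Sigma_2$ has 20 letters. Let $e_i$ be the morphism $\gamma\mapsto\gamma_ip_i$, and write $\langle K_1,K_2\rangle=e_1(K_1)\&e_2(K_2)$.

The deterministic expressions $D_0=a?(ba?)^*$ and $D_1=(ab?)^*$ have the intersection $J=(ab)^*a?$. Put
$$B=\Delta^*\diamond J,\qquad S^+=\langle z^*B,z^*B\rangle,\qquad \mathit{Pad}=\langle z^*,z^*\rangle,\qquad \mathit{Alt}=\langle\Gamma^*,\Gamma^*\rangle.$$

**Lemma 7.** *No residual of an expression $F$ in* DRE(#) *equals $e_i(J)$.*

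*Proof.* Suppose $y^{-1}L(F)=e_i(J)$. Consider the outermost counters of $F$ with upper limit $\infty$. In every parse they have a bounded number of instances, each instance is a factor, and a bounded number of letters lie outside them. So for large $j$, an instance of one such counter $U$ covers a factor $e_i(ab)$ after $y$ in a parse of $y\,e_i((ab)^j)$.

By determinism, for some $r$ the markings of both $y\,e_i((ab)^ra)$ and $y\,e_i((ab)^{r+1})$ end in positions of $U$. Both strings are accepted, so we may append the same nonempty iteration of $U$ to both. This iteration must begin with $b_i$ and also with $a_i$, a contradiction. ∎

**Lemma 8.** *Let $E$ be in* DRE(&,#) *with $S^+\subseteq L(E)\subseteq\mathit{Alt}$. There are $w\in\mathit{Pad}$ and regular $K_1,K_2\subseteq\Gamma^*$ such that $w\langle K_1,K_2\rangle\subseteq L(E)$, each $K_i$ contains $B$, and no residual of $K_i$ equals $J$.*

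*Proof.* The *phase* of a string is the pair of parities of its numbers of letters on the two sides. Strings of $\mathit{Alt}$ have phase $(0,0)$. In such a string, the $j$th letter of side $i$ is $p_i$ iff $j$ is even.

*Step 1: the shape of $E$.* The two operands of an interleaving cannot both use side $i$. Otherwise (F3) would give two accepted strings that differ by swapping adjacent letters of side $i$, and one of them would not be in $\mathit{Alt}$. So one operand uses only side 1, the other uses only side 2, and neither contains an interleaving.

By (F3), all strings of a node have the same phase. For the operand of a loop this phase is $(0,0)$. Indeed, if $u$ is one of its strings, then $uu$ is a factor of an accepted string. If $u$ had an odd number of letters on side $i$, the first of them would occur at both an odd and an even place.

Call a node *outer* if no interleaving lies strictly above it. Its instances are factors. By induction from the root, each outer node $F$ has phases $s(F)$ and $t(F)$ such that all its instances start after a prefix of phase $s(F)$ and end at a prefix of phase $t(F)$.

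*Step 2: finding the interleaving.* Call an outer node $F$ *active* if for every $j$ some parsed string has a prefix $xu\in\mathrm{Pref}(\mathit{Pad})$, where $u$ is the beginning of an instance of $F$ and changes side at least $j$ times. The root is active, and no letter is. An active union, concatenation or counter with $k=1$ has an active operand.

Let $F$ be an active loop with operand $G$, and put $s=s(G)=t(G)$. There is a string $x\alpha\in\mathrm{Pref}(\mathit{Pad})$ where $x$ has phase $s$ and the letter $\alpha$ is marked in $G$. Extend it within $\mathrm{Pref}(\mathit{Pad})$ by one letter of the other side, reaching phase $s+(1,1)$. Then append $j$ times two letters of side 1 followed by two letters of side 2, staying in $\mathrm{Pref}(\mathit{Pad})$.

No prefix longer than $x$ has phase $s$. Complete the string to a member of $S^+$ and parse it. By determinism $\alpha$ is still marked in $G$, and the instance of $G$ owning it must cover the whole extension. So $G$ is active.

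Descending from the root, we therefore reach an active interleaving $S=F_1\&F_2$, where $F_i$ is an expression in DRE(#) over side $i$.

*Step 3: the interleaving reads the rest of the input.* Write $s(S)=(s_1,s_2)$ and $t(S)=(t_1,t_2)$. Let $x$ be a shortest string of $\mathrm{Pref}(\mathit{Pad})$ that is the prefix before a nonempty instance of $S$ in some parse. Its marking $\bar x$ has no position of $S$, and $\bar x\,\mathrm{Pref}(\bar S)\subseteq\mathrm{Pref}(\bar E)$ by (F1).

Let $y_i=z_ip_i$ if $s_i=0$, and $y_i=p_i$ otherwise. Since $S$ is active, the first letter of $y_i$ is in $\mathrm{first}(F_i)$. Take any $v_i\in y_ie_i(B)$ for $i=1,2$. Then $x(v_1\&v_2)\subseteq S^+$.

Let $\eta$ be the first letter of $v_2$ if $s_2=t_2$, and let $\eta=\varepsilon$ otherwise. Parse an accepted extension of $x\eta v_1$. By determinism the letter after $x$ is marked in $S$, so an instance of $S$ starts there. After each letter of $\eta v_1$, the second component of the phase differs from $t_2$. The instance therefore covers $\eta v_1$, and $v_1\in\mathrm{Pref}(F_1)$. Symmetrically, $v_2\in\mathrm{Pref}(F_2)$.

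Hence every $v\in v_1\&v_2$ is in $\mathrm{Pref}(S)$. By determinism, in a parse of the accepted string $xv$, the part $v$ is a sequence of instances of $S$. In particular $t(S)=(0,0)$.

Choose $v$ to consist of $\eta$, then all but the last letter of $v_1$, then the rest of $v_2$, and then the last letter of $v_1$. No prefix strictly between $x$ and $xv$ has phase $(0,0)$, so $v$ is a single instance. Thus $v_i\in L(F_i)$, and $xL(S)\subseteq L(E)$ by (F1).

Finally, put $w=xy_1y_2$ and $K_i=\{u\in\Gamma^*:y_ie_i(u)\in L(F_i)\}$. These languages are regular and contain $B$, and $w\langle K_1,K_2\rangle\subseteq xL(S)\subseteq L(E)$. Since $xL(S)\subseteq\mathit{Alt}$, we have $y_i^{-1}L(F_i)=e_i(K_i)$. If $u^{-1}K_i=J$, then $(y_ie_i(u))^{-1}L(F_i)=e_i(J)$, which contradicts Lemma 7. ∎

*Proof of Theorem 2.* We reduce from the undecidable halting problem for deterministic two-counter machines [13]. Given a machine $M$, encode the configuration with state $j\ge1$ and counter values $r_1,r_2$ as $f^jg^{r_1}h^{r_2}$. Let $C_0$ be the initial configuration. Let $\tau$ consist of the pairs
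$$(Cc^id^j,\ C'c^{i+1}d^{j+1}),\qquad(Cc^id^j,\ c^id^j),\qquad(c^{i+1}d^{j+1},\ c^id^j),$$
where $i,j\ge0$, $C$ is a configuration, and in the first pair $C'$ is its successor. This relation is rational, that is, accepted by a finite two-tape automaton.

An *invariant* is a set $I\subseteq\Delta^*$ that contains $C_0$, is closed under $\tau$, and is disjoint from $c^+$. If $M$ halts, the strings reachable from $C_0$ form a finite invariant. If $M$ does not halt, there is no regular invariant. Such an invariant would contain all $c^jd^j$, hence by pumping some $c^{j+r}d^j$ with $r>0$, and hence $c^r$.

Put $T_j=\Gamma^*\setminus L(D_j)$ for $j=0,1$. Let $\rho$ be the union of the following rational relations:

- $\rho_1$: all pairs in $(u\diamond T_0)\times(v\diamond T_1)$ with $(u,v)\in\tau$;
- $\rho_2$: all pairs in $(u\diamond T_1)\times(u\diamond T_0)$ with $u\in\Delta^*$;
- $\rho_3$: all pairs in $\big((C_0\diamond T_1)\cup(c^+\diamond T_0)\big)\times\{\diamond\}$.

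As in Nivat's theorem [14], take a two-tape automaton for $\rho$ that reads one letter at a time, and relabel each transition reading $\gamma$ on tape $i$ by $e_i(\gamma)$. Let $V$ be the resulting regular language. Every string of $V$ lies in $\langle u,v\rangle$ for some $(u,v)\in\rho$, and every such set $\langle u,v\rangle$ meets $V$. Define
$$S^-=(\Sigma^*\setminus\mathit{Alt})\ \cup\ \mathit{Pad}\cdot V.$$
This regular language is computable from $M$. It is disjoint from $S^+$, because $J$ meets neither $T_0$ nor $T_1$.

*Suppose $M$ halts.* Let $I$ be a finite invariant. For $u\in\Delta^*\setminus\mathrm{Pref}(I)$, put $X_u=\Delta^*\diamond D_0$. For $u\in\mathrm{Pref}(I)$, in order of decreasing length, let $X_u$ be the union of the expressions $\delta X_{u\delta}$ for $\delta\in\Delta$ and one further expression. That expression is $\diamond D_1$ if $u\in I$, and $\diamond D_0$ otherwise. Then $z^*X_\varepsilon$ is in DRE and defines
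$$K=z^*\big((I\diamond L(D_1))\cup((\Delta^*\setminus I)\diamond L(D_0))\big).$$
Applying $e_i$ preserves determinism, and the sides are disjoint. So $\langle K,K\rangle$ is definable in DRE(&). It contains $S^+$ and is contained in $\mathit{Alt}$.

For $u\in\Delta^*$, the language $K$ meets $u\diamond T_0$ only if $u\in I$, and meets $u\diamond T_1$ only if $u\notin I$. As $I$ is an invariant, $K\times K$ is disjoint from $\rho$. Leading $z$'s do not affect membership in $K$. Hence $\langle K,K\rangle$ avoids $\mathit{Pad}\cdot V$, and we have a separator.

*Suppose some $E$ in* DRE(&,#) *separates $S^+$ from $S^-$.* Take $w,K_1,K_2$ from Lemma 8. Since $L(E)$ avoids $wV$, the product $K_1\times K_2$ is disjoint from $\rho$. Define the regular sets
$$I_i=\{u\in\Delta^*:K_i\text{ meets }u\diamond T_0\}.$$
For each $u\in\Delta^*$, the residual $(u\diamond)^{-1}K_i$ properly contains $J=L(D_0)\cap L(D_1)$. So if $u\notin I_i$, then $K_i$ meets $u\diamond T_1$.

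Avoiding $\rho_1$ now gives $\tau(I_1)\subseteq I_2$, and avoiding $\rho_2$ gives $I_2\subseteq I_1$. Since $\diamond\in B\subseteq K_2$, avoiding $\rho_3$ gives $C_0\in I_1$ and $I_1\cap c^+=\emptyset$. Thus $I_1$ is a regular invariant, and $M$ halts. ∎

The separator built for a halting machine is a single interleaving of two expressions in DRE. So Theorem 2 holds for every subclass of DRE(&,#) that contains all deterministic expressions of this form. Moreover, a candidate separator can be checked effectively. Hence no computable function of the input bounds the length of a shortest separator in DRE(&) or DRE(&,#).

## 5 Conclusion

This paper settles the decidability of two discovery problems for weakly deterministic regular expressions with interleaving. An exact expression for a regular language can be found whenever one exists, by assembling windows of its automaton with small templates. The existence of an expression that separates two regular languages is undecidable.

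Several questions remain. First, we prove no matching lower bound for Theorem 1, and definability in DRE(&) may be polynomial even when the alphabet is part of the input. Second, our results leave open separability with counting but without interleaving. Third, it would be interesting to know whether one can decide if a deterministic expression with interleaving is a minimal generalization of a regular language, in the sense of [7, 15].
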